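\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\br}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Entropy along the Heat Flow Is Monotone beyond Order Four on the Line, and to Order $2+\Theta(d^{-3/4})$ in Dimension $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^d$ and $Z$ an independent standard Gaussian vector. For $d=1$, Cheng and Geng proved that the derivatives of $h(X+\sqrt tZ)$ in $t$ alternate in sign up to order four, and Gu and Sellke showed that this fails at order five. We consider derivatives of real order, in the sense of Weyl. The expected sign at one order implies it at all lower orders, so there is a largest order $\alpha_d$ at which it holds for every $X$. We prove that $\alpha_1>4$, which strengthens the theorems of Cheng and Geng, and that $\alpha_d>3$ for $d\le4$. For all $d$ we prove that $2+cd^{-3/4}\le\alpha_d\le2+Cd^{-3/4}$, with absolute constants $c,C>0$. Thus Costa's concavity of the entropy can be improved in every dimension, and the best possible improvement is determined up to a constant factor. The constants are not evaluated.
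\end{abstract}

\section{Introduction}

The differential entropy and the Fisher information of a random vector $Y$ with density $g$ on $\R^d$ are
\[
h(Y):=-\int g\log g\dd y,\qquad J(Y):=\int\frac{|\nabla g|^2}{g}\dd y .
\]
Let $Y_t:=X+\sqrt tZ$, where $Z$ is standard Gaussian and independent of $X$. De Bruijn's identity \cite{Stam} states that $\partial_th(Y_t)=\frac12J(Y_t)$, and Costa's entropy power inequality \cite{Costa,Villani} gives $\partial_t^2h(Y_t)\le0$ in every dimension. McKean \cite{McKean} asked whether the signs continue to alternate. For $d=1$, Cheng and Geng \cite{CG} proved that they do at orders three and four, and conjectured that they do at every order.

Guo, Yuan and Gao \cite{GYG} extended the third order inequality to $d\le4$ by semidefinite programming. Log-concave laws were treated, up to order five, in \cite{Toscani,ZAG,Wang}. Ledoux, Nair and Wang \cite{LNW} showed that $J(Y_t)$ is log-convex for $d=1$. Log-convexity fails for $d\ge2$ \cite{Hex}, although weaker forms hold in the plane \cite{LiuGao,AH}. Gu and Sellke \cite{GS} disproved the conjecture of \cite{CG}: they found a law on $\R$ for which the fifth derivative has the wrong sign at some $t>0$. Explicit log-concave counterexamples at high orders are given in \cite{Zou}.

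On the line, therefore, no further integer order can be gained. In this paper we let the order be real, as in Williamson's theory of multiply monotone functions \cite{Williamson}. We show that the sign property persists strictly beyond order four for $d=1$, and strictly beyond order three for $d\le4$. In dimension $d$ it persists beyond order two by an amount comparable to $d^{-3/4}$, and no further. No assumption on $X$ is needed.

The positive results rest on a self-improvement argument, similar in spirit to Gehring's lemma \cite{Gehring}. A representation of the $k$-th derivative by a sufficiently positive integrand forces a sign at order $k+\ep$. For $d=1$ the representation is the one found in \cite{CG}. We also use the conditional expectation formula for the score \cite{Stam,Blachman} and the higher order Fisher-type functionals studied in \cite{LT,Bobkov}. The upper bound adapts random coding without a power constraint \cite{Poltyrev}. Good codes are known to produce abrupt changes in the estimation error in Gaussian noise \cite{MGS}. We sharpen this change by spreading each codeword over a thin shell.

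Section~\ref{sec:main} states the results and Section~\ref{sec:pre} collects the tools. The proofs occupy Sections~\ref{sec:one}--\ref{sec:upper}. Section~\ref{sec:disc} discusses what remains open, and Section~\ref{sec:conc} concludes. Routine verifications are in the appendices.

\section{The derivatives of real order}\label{sec:main}

Let $X$ be an arbitrary random vector in $\R^d$. For $t>0$ and integers $k\ge1$, put
\[
F_k(t):=(-1)^{k-1}\partial_t^{k-1}J(Y_t).
\]
This equals $2(-1)^{k-1}\partial_t^kh(Y_t)$ whenever the entropy is finite. We always have $|F_k(t)|\le C_{k,d}\,t^{-k}$; see Section~\ref{sec:pre}.

\begin{Definition}
For real $\alpha\ge1$ and any integer $n>\alpha$,
\begin{equation}\label{eq:def}
F_\alpha(t):=\frac1{\Gamma(n-\alpha)}\int_0^\infty s^{n-\alpha-1}F_n(t+s)\dd s .
\end{equation}
\end{Definition}

This is the Weyl derivative $(-\partial_t)^{\alpha-1}J(Y_t)$. Integration by parts shows that it does not depend on $n$, that it agrees with $F_k$ at the integers, and that
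\begin{equation}\label{eq:march}
F_{k+\ep}(t)=\frac{\ep}{\Gamma(1-\ep)}\int_0^\infty\frac{F_k(t)-F_k(t+s)}{s^{1+\ep}}\dd s,\qquad0<\ep<1 .
\end{equation}
Fubini's theorem and the Beta integral give
\begin{equation}\label{eq:semi}
F_\beta(t)=\frac1{\Gamma(\alpha-\beta)}\int_0^\infty s^{\alpha-\beta-1}F_\alpha(t+s)\dd s,\qquad1\le\beta<\alpha .
\end{equation}
Hence $F_\alpha\ge0$ on $(0,\infty)$ implies $F_\beta\ge0$ for all $1\le\beta<\alpha$. Define
\[
\alpha_d:=\sup\{\alpha\ge1:\ F_\alpha(t)\ge0\text{ for all $X$ in $\R^d$ and all }t>0\}.
\]
Since $F_\alpha(t)$ is continuous in $\alpha$, a finite supremum is attained. Appending an independent $\mathcal N(0,\sigma^2)$ coordinate to $X$ adds $\Gamma(\alpha)(\sigma^2+t)^{-\alpha}$ to $F_\alpha(t)$. Letting $\sigma\to\infty$ shows that $\alpha_d$ is nonincreasing in $d$. The results of \cite{Costa,CG,GYG,GS} now read
\[
4\le\alpha_1<5,\qquad\alpha_d\ge3\ \ (d\le4),\qquad2\le\alpha_d<5\ \ (d\ge1).
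\]
Our main results are the following three theorems.

\begin{Theorem}\label{thm:one}
There are absolute constants $\ep_1,c>0$ such that, for every real random variable $X$, every $t>0$ and $4<\alpha\le4+\ep_1$,
\[
F_\alpha(t)\ge c\,J(Y_t)^\alpha .
\]
In particular, $\alpha_1>4$.
\end{Theorem}

\begin{Theorem}\label{thm:four}
There are absolute constants $\ep_2,c>0$ such that the same inequality holds for every $X$ in $\R^d$ with $d\le4$, every $t>0$ and $3<\alpha\le3+\ep_2$. In particular, $\alpha_d>3$ for $d\le4$.
\end{Theorem}

\begin{Theorem}\label{thm:all}
There are absolute constants $c,C>0$ such that, for every $d\ge1$,
\[
2+c\,d^{-3/4}\le\alpha_d\le2+C\,d^{-3/4}.
\]
Moreover, $F_\alpha(t)\ge c\,d\,(J(Y_t)/d)^\alpha$ for every $X$ in $\R^d$, every $t>0$ and $2<\alpha\le2+cd^{-3/4}$.
\end{Theorem}

By \eqref{eq:semi}, Theorem~\ref{thm:one} implies both sign inequalities of \cite{CG}. It says in addition that $-\partial_t^4h(Y_t)$ is a positive mixture of the functions $t\mapsto(r-t)_+^{\ep_1-1}$. For standard Gaussian $X$ we have $F_\alpha=\Gamma(\alpha)\,d\,(J/d)^\alpha$, so the last bound in Theorem~\ref{thm:all} is also sharp up to a constant.

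\section{Preliminaries}\label{sec:pre}

\subsection{Normalized derivatives of the density}

Let $f(y,t)$ be the density of $Y_t$. It is smooth and positive, and $\partial_tf=\frac12\Delta f$. Tensors carry the Euclidean (Hilbert--Schmidt) norm. Put
\[
\xi_j:=\frac{\nabla^jf}f,\qquad p:=\xi_1=\nabla\log f,\qquad q:=\frac{\Delta f}f,\qquad A:=\nabla^2\log f .
\]
Then $\xi_0=1$, $\nabla\xi_j=\xi_{j+1}-\xi_1\otimes\xi_j$ and $q=\tr A+|p|^2$. We assign to $\xi_j$ the \emph{weight} $j$.

Differentiating the Gaussian kernel gives $\xi_j(Y_t,t)=(-1)^jt^{-j/2}\E[H_j(Z)\mid Y_t]$, where $H_j$ is the Hermite tensor. By Jensen's inequality, $\E|\xi_j|^r\le C_{j,r,d}\,t^{-jr/2}$ for all $r\ge1$. This justifies the differentiations under the integral sign below. By the heat equation, $F_k$ is the expectation of a polynomial of weight $2k$ in the $\xi_j$, so $|F_k(t)|\le C_{k,d}\,t^{-k}$.

For a vector field $G$, write $\D G:=\operatorname{div}G+p\cdot G=f^{-1}\operatorname{div}(fG)$. Suppose that $G$ is locally Lipschitz, and that $G$ and $\operatorname{div}G$ are bounded by polynomials in the $|\xi_j|$. Then $fG$ and its divergence are integrable, and
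\begin{equation}\label{eq:ibp}
\E[\D G]=0 .
\end{equation}

\subsection{Comparing two times}

Fix $t>0$. For $s>0$, realize $Y_{t+s}$ as $Y_t+\sqrt sZ'$ with a fresh standard Gaussian $Z'$.

\underline{Notation}: When two times occur together, a hat denotes evaluation at $(Y_t,t)$, and a symbol without a hat is evaluated at $(Y_{t+s},t+s)$. We write $\E_\sigma$ when the evaluation is at $(Y_{t+\sigma},t+\sigma)$.

Let $v$ be $q$ or one of the $\xi_j$. Since differentiation commutes with convolution,
\begin{equation}\label{eq:mart}
v=\E[\hat v\mid Y_{t+s}] .
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:lem}.

\begin{Lemma}\label{lem:diss}
For such $v$ and $r\ge2$, with $C_r$ depending on $r$ only,
\begin{align}
\int_0^\infty\E_\sigma\big[|v|^{r-2}|\nabla v|^2\big]\dd\sigma&\le\E|\hat v|^r,\label{eq:diss}\\
\E\big[(|\hat v|+|v|)^{r-2}|\hat v-v|^2\big]&\le C_r\int_0^s\E_\sigma\big[|v|^{r-2}|\nabla v|^2\big]\dd\sigma .\label{eq:incr}
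\end{align}
\end{Lemma}

\begin{Lemma}\label{lem:jensen}
Let $\psi(u)=\min(u^a,u^b)$ with $a\ge b\ge1$. If $U\ge0$ and $0\le V\le\E[U\mid Y]$, then $\E\psi(V)\le a\,\E\psi(U)$.
\end{Lemma}

\section{Proof of Theorem~\ref{thm:one}}\label{sec:one}

We first prove the self-improvement principle for any order and dimension.

\begin{Proposition}\label{prop:self}
Fix integers $k\ge2$ and $d\ge1$. Let $\Phi$ be a polynomial in symmetric tensors $\xi_1,\dots,\xi_k$, homogeneous of weight $2k$. Suppose that $F_k=\E\Phi(\xi)$ for all $X$ in $\R^d$ and $t>0$, and that for some $c_0>0$
\begin{equation}\label{eq:coer}
\Phi(\xi)\ge c_0\big(|\xi_1|^{2k}+|\xi_k|^2\big)\qquad\text{for all }\xi .
\end{equation}
Then there are $\ep_0,c>0$, depending only on $k,d,\Phi$, such that $F_{k+\ep}(t)\ge cJ(Y_t)^{k+\ep}$ for all $X$, $t>0$ and $0<\ep\le\ep_0$.
\end{Proposition}

\begin{IEEEproof}
Let $\theta=1/(2k)$ and $0<\ep\le\theta/4$. Put
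\[
\kappa=2k+2\ep,\qquad\rho=\max_{1\le j\le k}|\xi_j|^{1/j},\qquad M=\E\hat\rho^{\,\kappa}.
\]
The constants $c,C$ depend only on $k,d,\Phi$, and not on $\ep$. We shall split the integral in \eqref{eq:march} into a term that is at least $cM/\ep$ and a remainder that is at least $-CM$.

Since $f\xi_j=\nabla(f\xi_{j-1})$, integration by parts against $|\xi_j|^{r-2}\xi_j$ gives, for $r\ge2$ and $1\le j\le k$,
\begin{equation}\label{eq:interp}
\E|\xi_j|^r\le Cr\,\E\big[|\xi_{j-1}|\,|\xi_j|^{r-2}|\nabla\xi_j|\big].
\end{equation}

\emph{Step 1: the main term.} We claim that
\begin{equation}\label{eq:main1}
\E\big[\hat\rho^{\,2\ep}\Phi(\hat\xi)\big]\ge cM .
\end{equation}
Let $b_j=(M^{-1}\E|\hat\xi_j|^{\kappa/j})^{j/\kappa}$. Then $b_j\le1$ and $\sum_jb_j^{\kappa/j}\ge1$. For $2\le j\le k-1$, apply \eqref{eq:interp} at time $t$ with $r=\kappa/j$. Use $|\nabla\xi_j|\le2\rho^{j+1}$ and H\"older's inequality with exponents $\frac\kappa{j-1},\frac r{r-2},\frac\kappa{j+1}$. The result is $b_j^2\le Cb_{j-1}$. So if $b_1$ and $b_k$ were both sufficiently small, all the $b_j$ would be small, which is impossible. Hence $b_1+b_k\ge c$. By \eqref{eq:coer}, the left side of \eqref{eq:main1} is at least $c_0M(b_1^\kappa+b_k^{\kappa/k})$, and the claim follows.

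\emph{Step 2: decay.} Take $r=(\kappa+2)/j$ in \eqref{eq:interp}. The integrand on the right is at most $\rho^{(\kappa+2)/2}\,|\xi_j|^{\kappa/(2j)-1}|\nabla\xi_j|$. Sum over $j$ and apply the Cauchy--Schwarz inequality to get
\[
\E\rho^{\kappa+2}\le C\sum_{j=1}^k\E\big[|\xi_j|^{\kappa/j-2}|\nabla\xi_j|^2\big].
\]
By \eqref{eq:diss},
\begin{equation}\label{eq:decay}
\int_0^\infty\E_\sigma\rho^{\kappa+2}\dd\sigma\le CM .
\end{equation}

Now rescale. Put $\zeta_j=s^{j/2}\xi_j$, $\hat\zeta_j=s^{j/2}\hat\xi_j$, $m=\sqrt s\rho$ and $\hat m=\sqrt s\hat\rho$. For a random quantity $U$ depending on $s$, write
\begin{equation}\label{eq:bracket}
\br U:=\int_0^\infty s^{-k-1-\ep}\,\E U\dd s .
\end{equation}
Let $\psi(u)=\min(u^{2k+\theta},u^k)$ and
\[
\omega:=\psi(\hat m)+\min(m^{2k+\theta},1)+m^{\kappa+2}.
\]
Direct integration gives $\br{\psi(\hat m)}=\big(\frac1{\theta/2-\ep}+\frac1{k/2+\ep}\big)M\le CM$. By \eqref{eq:mart} and Lemma~\ref{lem:jensen},
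\[
\E\min(m^{2k+\theta},1)\le\sum_{j=1}^k\E\min\big(|\zeta_j|^{(2k+\theta)/j},|\zeta_j|\big)\le C\,\E\psi(\hat m).
\]
Finally, $\br{m^{\kappa+2}}$ is the integral in \eqref{eq:decay}. Thus
\begin{equation}\label{eq:omega}
\br\omega\le CM .
\end{equation}

\emph{Step 3: increments.} For $j<k$ let $r_j=(2k-1)/j>2$. Since $|\xi_j|^{r_j-2}|\nabla\xi_j|^2\le4\rho^{2k+1}$, inequality \eqref{eq:incr} and Fubini's theorem give
\begin{equation}\label{eq:dini}
\br{|\hat\zeta_j-\zeta_j|^{r_j}}\le C\int_0^\infty s^{-3/2-\ep}\int_0^s\E_\sigma\rho^{2k+1}\dd\sigma\dd s\le C\br{m^{2k+1}}\le CM .
\end{equation}
The last step uses $m^{2k+1}\le\omega$.

\emph{Step 4: a pointwise inequality.} Define
\[
R:=\Phi(\hat\zeta)-\Phi(\zeta)-\one_{m\le1}\,\nabla\Phi(\zeta)\cdot(\hat\zeta-\zeta).
\]
The last term has mean zero by \eqref{eq:mart}. So $\E R=s^k(F_k(t)-F_k(t+s))$, and \eqref{eq:march} becomes $\Gamma(1-\ep)F_{k+\ep}(t)=\ep\br R$. We claim that
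\begin{equation}\label{eq:point}
R\ge\Phi(\hat\zeta)\one_{\hat m>1}-C\omega-C\sum_{j<k}|\hat\zeta_j-\zeta_j|^{r_j}.
\end{equation}
Let $n=\max(m,\hat m)$. If $n>1$, then $\omega\ge1$ and
\[
R-\Phi(\hat\zeta)\one_{\hat m>1}\ge-C(1+m^{2k}+\hat m^k)\ge-C\omega .
\]
Suppose that $n\le1$, and write $\zeta'=(\zeta_1,\dots,\zeta_{k-1})$. By homogeneity, $\Phi(\zeta)=Q(\zeta_k)+\zeta_k\cdot L(\zeta')+S(\zeta')$. Here $Q$ is a quadratic form, nonnegative by \eqref{eq:coer}, and $L,S$ are polynomials of weights $k,2k$. Therefore
\begin{align*}
R={}&Q(\hat\zeta_k-\zeta_k)+\hat\zeta_k\cdot\big(L(\hat\zeta')-L(\zeta')\big)-\zeta_k\cdot DL(\zeta')(\hat\zeta'-\zeta')\\
&+S(\hat\zeta')-S(\zeta')-DS(\zeta')(\hat\zeta'-\zeta')\ \ge\ -C\sum_{j<k}n^{2k-j}|\hat\zeta_j-\zeta_j| .
\end{align*}
We have $(2k-j)\frac{r_j}{r_j-1}=2k+\frac j{2k-1-j}\ge2k+\theta$. By Young's inequality, each summand is at most $n^{2k+\theta}+|\hat\zeta_j-\zeta_j|^{r_j}$. Since $n^{2k+\theta}\le\omega$, this proves \eqref{eq:point}.

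Integrating over $s>\hat\rho^{-2}$ gives $\br{\Phi(\hat\zeta)\one_{\hat m>1}}=\ep^{-1}\E[\hat\rho^{\,2\ep}\Phi(\hat\xi)]$. Combining \eqref{eq:main1} with \eqref{eq:omega}--\eqref{eq:point}, we obtain
\[
\Gamma(1-\ep)F_{k+\ep}(t)\ge(c-C\ep)M .
\]
Take $\ep_0$ small and use $M\ge\E|\hat p|^\kappa\ge J(Y_t)^{k+\ep}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
For $d=1$, \cite[Theorem 2]{CG} states that $F_4=\E\Phi$, where
\begin{align*}
\Phi={}&\Big(\xi_4-\frac65\xi_1\xi_3-\frac7{10}\xi_2^2+\frac85\xi_1^2\xi_2-\frac12\xi_1^4\Big)^2+\Big(\frac25\xi_1\xi_3-\frac13\xi_1^2\xi_2+\frac9{100}\xi_1^4\Big)^2\\
&+\frac1{625}\big(\xi_1^4-\xi_1^2\xi_2\big)^2+\frac1{300}\xi_2^4+\frac{56}{90000}\xi_1^4\xi_2^2+\frac{13}{70000}\xi_1^8 .
\end{align*}
(If $X$ has no density, start the flow from $Y_{t/2}$.) This is a positive definite quadratic form in the five monomials $\xi_4$, $\xi_1\xi_3$, $\xi_2^2$, $\xi_1^2\xi_2$, $\xi_1^4$. Hence \eqref{eq:coer} holds, and Proposition~\ref{prop:self} applies with $k=4$.
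\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:four}}\label{sec:four}

By appending wide Gaussian coordinates, we may assume that $d=4$. The sign $F_3\ge0$ is known from \cite{GYG}, but we need an integrand that satisfies \eqref{eq:coer}. We construct one by adding divergences, following the method of \cite{CG,GYG}.

Put $T=\nabla^3\log f$, $\tau=\nabla\Delta\log f$, $z=|p|^2$, $a=\tr A$, $b=p\cdot Ap$ and $T(A,p)=\sum T_{ijl}A_{ij}p_l$. The standard identities
\begin{equation}\label{eq:F23}
F_2=\E|A|^2,\qquad F_3=\E\big[|T|^2-2\tr A^3\big]
\end{equation}
hold in every dimension (see, e.g., \cite{Hex}). They follow from
\[
(\partial_t-\tfrac12\Delta)(f|p|^2)=-f|A|^2,\qquad(\partial_t-\tfrac12\Delta)(f|A|^2)=f\,(2\tr A^3-|T|^2).
\]
With $(T{:}A)_i=\sum T_{ijl}A_{jl}$, the product rule gives
\begin{align*}
\D(A^2p)&=\tr A^3+T(A,p)+\tau\cdot Ap+|Ap|^2,\\
\D(T{:}A-A\tau)&=|T|^2-|\tau|^2+T(A,p)-\tau\cdot Ap,\\
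\D(zAp)&=2|Ap|^2+z|A|^2+z\,\tau\cdot p+zb,\\
\D(zap)&=2ab+z\,\tau\cdot p+za^2+z^2a,\\
\D(bp)&=T(p,p,p)+2|Ap|^2+ab+zb,\\
\D(z^2p)&=4zb+z^2a+z^3 .
\end{align*}
Add these to $|T|^2-2\tr A^3$ with the coefficients $2,-\frac34,\frac{35}{50},-\frac3{50},\frac4{50},\frac7{50}$. By \eqref{eq:ibp}, $F_3=\E\Phi$ with
\begin{align}
\Phi={}&\tfrac14|T|^2+\tfrac34|\tau|^2+\tfrac54T(A,p)+\tfrac{11}4\tau\cdot Ap+\tfrac1{50}\big[178|Ap|^2+35z|A|^2\notag\\
&+32z\,\tau\cdot p+4T(p,p,p)-2ab-3za^2+67zb+4z^2a+7z^3\big].\label{eq:cert}
\end{align}

\begin{Lemma}\label{lem:cert}
There is $c>0$ such that $\Phi\ge c\,(|T|^2+|p|^2|A|^2+|p|^6)$ for all $p\in\R^4$ and all symmetric $A$ and $T$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cert}.
\end{IEEEproof}

The tensors $p,A,T$ are polynomials in $\xi_1,\xi_2,\xi_3$ of weights $1,2,3$, and $|\xi_3|\le|T|+3|p||A|+|p|^3$. So Lemma~\ref{lem:cert} gives \eqref{eq:coer}, and Proposition~\ref{prop:self} with $k=3$ proves Theorem~\ref{thm:four}.

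\section{Proof of Theorem~\ref{thm:all}: the lower bound}\label{sec:lower}

We follow the plan of Proposition~\ref{prop:self}. To obtain the sharp power of $d$, we use only $p$ and $q$, and we work with an integrand that changes sign. In this section and the next, $c$ and $C$ are absolute constants. As before, $z=|p|^2$ and $b=p\cdot Ap$, so that $|Ap|^2\le z|A|^2$ and $|b|\le z|A|$.

\subsection{A weighted identity}

Let $w(z)\ge0$ be continuous on $[0,\infty)$, and a constant multiple of a power of $z$ on each of at most two intervals. Let $W(z)=\int_0^zw$. We have $\nabla z=2Ap$, $\D p=q$ and $\D(Ap-qp)=|A|^2-q^2-b$. Applying \eqref{eq:ibp} to $Wp$ and to $w(Ap-qp)+\frac12Wp$ gives
\begin{align}
\E[Wq]&=-2\E[wb],\label{eq:w1}\\
\E\big[wq^2-\tfrac12Wq\big]&=\E\big[w|A|^2+2w'(|Ap|^2-qb)\big].\label{eq:w2}
\end{align}
The choice $w=1$, together with \eqref{eq:F23}, shows that
\begin{equation}\label{eq:Phi2}
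F_2=\E\Phi,\qquad\Phi(p,q):=q^2-\tfrac12|p|^2q .
\end{equation}
If $-w/4\le zw'\le w/2$, the integrand on the right of \eqref{eq:w2} lies between $w(\frac14|A|^2-q^2)$ and $w(3|A|^2+q^2)$. For such $w$,
\begin{equation}\label{eq:w3}
\E[w|A|^2]\le\E\big[8wq^2+2W|q|\big],\qquad-\E[Wq]\le6\E[w|A|^2].
\end{equation}

From now on $0<\ep\le1/4$, and
\[
\lambda:=d^{-1/4},\qquad\mu:=\lambda|p|^2+|q|,\qquad M:=\E\hat\mu^{2+\ep}.
\]

\subsection{The main term}

\begin{Lemma}\label{lem:main}
$\lambda\,\E[\hat\mu^\ep\Phi(\hat p,\hat q)]\ge(\lambda^3/192-2\ep)M$.
\end{Lemma}

\begin{IEEEproof}
Everything is evaluated at time $t$, and we omit the hats. Take $w=(\lambda z)^\ep\le\mu^\ep$, so that $zw'=\ep w$ and $W=zw/(1+\ep)$. Put
\[
S=\E[w|A|^2],\qquad N=\E[wz^2],\qquad K=\E[wq^2],\qquad K'=\E[(\mu^\ep-w)q^2].
\]
From $z=q-\tr A$, \eqref{eq:w1} and $|\tr A|\le\sqrt d|A|$, we get $N\le(\frac52+\sqrt d)\sqrt{NS}$. Hence $N\le16dS$. (For $\ep=0$ this is a known estimate; see, e.g., \cite{Winkler}.) By \eqref{eq:w1} and \eqref{eq:w2},
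\[
K\le\sqrt{NS}+\tfrac32S+\tfrac12\sqrt{KS},
\]
so $K\le8\sqrt dS$. Therefore $\E[w\mu^2]\le2K+2\lambda^2N\le48S/\lambda^2$.

Concavity of $u\mapsto u^\ep$ gives $\lambda z(\mu^\ep-w)\le\ep w|q|$. Using also $\mu^2\le2q^2+2\lambda^2z^2$, we obtain
\begin{equation}\label{eq:Mbound}
M\le\E[w\mu^2]+2K'+2\ep\E[w|q|\lambda z]\le96S/\lambda^2+2K' .
\end{equation}
The same concavity bound and $K\le M$ give
\[
\E[(\mu^\ep-w)\Phi]\ge K'-\frac{\ep M}{2\lambda}.
\]
By \eqref{eq:w2}, $0\le zw-W\le\ep zw$ and $z|q|\le\mu^2/\lambda$,
\[
\E[w\Phi]\ge S-2\ep\sqrt{KS}-\frac{\ep M}{2\lambda}\ge\frac S2-\frac{\ep M}\lambda .
\]
Add the last two inequalities, and note that $S/2+K'\ge\lambda^2M/192$ by \eqref{eq:Mbound}.
\end{IEEEproof}

\subsection{The error terms}

We use the bracket \eqref{eq:bracket} with $k=2$, and the rescaled variables
\[
P=\sqrt{s\lambda}\,p,\quad Q=sq,\quad B=sA,\quad x=|P|^2,\quad y=|Q|,\quad m=x+y=s\mu .
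\]
The variables with hats are rescaled in the same way. Put
\[
\Theta(P,Q):=\lambda Q^2-\tfrac12|P|^2Q=\lambda s^2\Phi(p,q),\qquad\psi(u):=\min(u^{5/2},u^{7/4}).
\]
Direct integration gives $\br{\psi(\hat m)}\le8M$. Since $\mu$ is a convex function of $(p,q)$, \eqref{eq:mart} and Lemma~\ref{lem:jensen} give $\br{\psi(m)}\le20M$.

\begin{Lemma}\label{lem:err}
Let $U_1=\lambda y^2\one_{y>1}$, $U_2=\lambda\sqrt x\,|B|^2$ and $U_3=(|\hat P|+|P|)|\hat P-P|^2$. Then $\br{U_i}\le CM$ for $i=1,2,3$. Moreover, for every $s>0$,
\begin{equation}\label{eq:high}
\E\big[\Theta(P,Q)\one_{m>1}\big]\le\E\big[U_1+3U_2+2\psi(m)\big].
\end{equation}
\end{Lemma}

\begin{IEEEproof}
For $U_1$, apply \eqref{eq:ibp} to $\vartheta(q)p$, where $\vartheta(q)=\operatorname{sgn}(q)(|q|-\frac1{2s})_+$. We have $q\vartheta(q)\ge\frac12q^2\one_{y>1}$, so
\[
\E U_1\le2\lambda s^2\E\big[\one_{y>1/2}|p||\nabla q|\big]\le\E\big[\one_{y>1/2}(x+s^3|\nabla q|^2)\big].
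\]
Here $x\one_{y>1/2}\le C\psi(m)$ and $\one_{y>1/2}\le2(s|q|)^\ep$. Thus \eqref{eq:diss}, with $v=q$ and $r=2+\ep$, gives $\br{U_1}\le CM$.

For $U_2$, take $w=\min(x^{1/2},x^{-1/4})$, regarded as a function of $z=x/(s\lambda)$. Then $s\lambda W\le\frac43\min(x^{3/2},x^{3/4})$, so that $s\lambda Wy\le\frac43\psi(m)$. Also $w\le1$ and $wy^2\one_{y\le1}\le\psi(m)$. Multiplying the first inequality in \eqref{eq:w3} by $\lambda s^2$, we get
\[
\E[\lambda w|B|^2]\le\E[8U_1+C\psi(m)].
\]
By \eqref{eq:diss} with $v=p$ and $r=4+2\ep$,
\[
\br{\lambda x^{1+\ep}|B|^2}\le\lambda^{2+\ep}\E|\hat p|^{4+2\ep}\le M .
\]
Since $\sqrt x\le w+x^{1+\ep}$, it follows that $\br{U_2}\le CM$.

For $U_3$, use \eqref{eq:incr} with $v=p$ and $r=3$, and then Fubini's theorem:
\[
\br{U_3}\le C\lambda^{3/2}\int_0^\infty s^{-3/2-\ep}\int_0^s\E_\sigma\big[|p||A|^2\big]\dd\sigma\dd s\le C\br{U_2}.
\]

For \eqref{eq:high}, take $w=\min(\sqrt x,1)$. Then $s\lambda W$ equals $\frac23x^{3/2}$ for $x\le1$ and $x-\frac13$ for $x\ge1$. Hence $|s\lambda W-x\one_{m>1}|\,y\le\psi(m)$. The second inequality in \eqref{eq:w3} now gives
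\[
-\E[xQ\one_{m>1}]\le\E[6U_2+\psi(m)].
\]
Together with $\lambda y^2\one_{m>1}\le U_1+\psi(m)$, this proves \eqref{eq:high}.
\end{IEEEproof}

\subsection{Completion of the proof}

Write $\Theta=\Theta(P,Q)$ and $\hat\Theta=\Theta(\hat P,\hat Q)$, and let
\[
R:=\hat\Theta-\Theta-\one_{m\le1}\nabla\Theta(P,Q)\cdot(\hat P-P,\hat Q-Q).
\]
By \eqref{eq:march}, \eqref{eq:mart} and \eqref{eq:Phi2}, $\lambda\Gamma(1-\ep)F_{2+\ep}(t)=\ep\br R$. We claim that
\begin{equation}\label{eq:point2}
R\ge\hat\Theta\one_{\hat m>1}-\Theta\one_{m>1}-C\big(\psi(m)+\psi(\hat m)+U_3\big).
\end{equation}
If $m,\hat m\le1$, then
\begin{align*}
R&=\lambda(\hat Q-Q)^2-\tfrac12\hat Q\big(|\hat P|^2-|P|^2\big)+Q\,P\cdot(\hat P-P)\\
&\ge-(m+\hat m)(|\hat P|+|P|)|\hat P-P|\ \ge\ -(m+\hat m)^2(|\hat P|+|P|)-U_3,
\end{align*}
which implies \eqref{eq:point2}. Otherwise $R-\hat\Theta\one_{\hat m>1}+\Theta\one_{m>1}$ is at most $C(1+\hat m)$ in absolute value, and $1+\hat m\le2\psi(\max(m,\hat m))$. This proves the claim.

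We have $\ep\br{\hat\Theta\one_{\hat m>1}}=\lambda\E[\hat\mu^\ep\Phi(\hat p,\hat q)]$. By \eqref{eq:point2} and Lemmas~\ref{lem:main} and~\ref{lem:err},
\[
\lambda\Gamma(1-\ep)F_{2+\ep}(t)\ge(\lambda^3/192-C\ep)M .
\]
Also $M\ge(\lambda J(Y_t))^{2+\ep}$ by Jensen's inequality. So for $\ep\le c\lambda^3=cd^{-3/4}$, with $c$ small enough,
\[
F_{2+\ep}(t)\ge c\lambda^{4+\ep}J(Y_t)^{2+\ep}\ge c\,d\,\big(J(Y_t)/d\big)^{2+\ep}.
\]
This proves the lower bound and the last assertion of Theorem~\ref{thm:all}.

\section{Proof of Theorem~\ref{thm:all}: the upper bound}\label{sec:upper}

Let $0<\ep<1$, and suppose that $F_{2+\ep}\ge0$ for every $X$ in $\R^d$. We show that $\ep\le Cd^{-3/4}$, and for this we may assume that $d$ is large. The bound gives $\min(\alpha_d-2,1)\le Cd^{-3/4}$. This suffices, because $\alpha_d<5$ by \cite{GS}.

\subsection{A consequence of the sign condition}

For $r,s>0$ we have $r^\ep-(r-s)_+^\ep\le sr^{\ep-1}$. By \eqref{eq:semi} with $\beta=2$,
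\[
J(Y_t)-J(Y_{t+s})=\int_0^sF_2(t+\sigma)\dd\sigma=\int_0^\infty\frac{r^\ep-(r-s)_+^\ep}{\ep\,\Gamma(\ep)}F_{2+\ep}(t+r)\dd r\le\frac s\ep F_2(t).
\]
For bounded $X$, one more integration yields
\begin{equation}\label{eq:growth}
h(Y_{t+s})-h(Y_t)\ge\frac s2J(Y_t)-\frac{s^2}{4\ep}F_2(t).
\end{equation}
We apply this to a law for which $J$ is of order $d^2$ and $F_2=O(d^3)$, but whose entropy can grow only by $O(d^{1/4})$ in bounded time.

\subsection{A thin shell}

Let $S$ have density $e^{\ell}$ on $(0,1)$, where $\ell(u)=\text{const}-\frac1{u(1-u)}$. Then $\ell'(S)$ and $\ell''(S)$ have moments of all orders, and $\E\ell'(S)=0$. Put $\delta=d^{-3/4}$ and $V=e^{\delta S}U$, where $U$ is uniform on the unit sphere and independent of $S$. Let $\omega_d$ be the volume of the unit ball. The density of $V$ is the smooth compactly supported function
\[
g(y)=\frac{\exp\ell(\delta^{-1}\log|y|)}{\delta\,d\,\omega_d\,|y|^d},\qquad1<|y|<e^\delta .
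\]
Its score is $p_g=(\ell'/\delta-d)\,y/|y|^2$. The Hessian of $\log g$ has the eigenvalue $(\ell'/\delta-d)/|y|^2$ with multiplicity $d-1$, and the radial eigenvalue $(\ell''/\delta^2-\ell'/\delta+d)/|y|^2$.

Let $q_g=\Delta g/g$, and evaluate $p_g,q_g$ at $V$. Identity \eqref{eq:w2} with $w=1$ also holds for $g$, since the boundary terms vanish to infinite order. Hence
\begin{equation}\label{eq:shell}
\E|p_g|^2\ge e^{-2}d^2,\qquad\E\Phi(p_g,q_g)=\E|\nabla^2\log g|^2\le C(d^3+d\delta^{-2}+\delta^{-4})\le Cd^3 .
\end{equation}
Also $\|p_g\|_{L^8}\le Cd$ and $\|q_g\|_{L^4}\le Cd^2$. Let $v=\omega_de^{d\delta}$ be the volume of the ball of radius $e^\delta$. Since $h(V)=h(S)+\log(\delta d\omega_d)+d\delta\,\E S$,
\begin{equation}\label{eq:gap}
\log v-h(V)\le d^{1/4}+C .
\end{equation}

\subsection{A random packing of shells}

Fix centers $a_1,\dots,a_N\in\R^d$. Let $X=a_I+V$, where $I$ is uniform on $\{1,\dots,N\}$ and independent of $V$. Put
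\[
n(y)=\#\{i:|y-a_i|\le e^\delta\},\qquad\gamma=\E[n(X)-1].
\]
Then $H(I\mid X)\le\E\log n(X)\le\gamma$, and so
\begin{equation}\label{eq:hX}
h(Y_t)\ge h(X)=h(V)+\log N-H(I\mid X)\ge h(V)+\log N-\gamma .
\end{equation}

As in \eqref{eq:mart}, $(p,q)(Y_t,t)=\E[(p_g,q_g)\mid Y_t]$. Realize $Y_t-X$ as a Brownian motion independent of $(I,V)$. By the Markov property, we may condition on $(Y_r)_{r\ge t}$ instead of $Y_t$. Martingale convergence then shows that, as $t\downarrow0$, $(p,q)(Y_t,t)$ tends to $(p_*,q_*):=\E[(p_g,q_g)\mid X]$ in $L^8$.

On the event $n(X)=1$, the vector $V$ is determined by $X$, so $(p_*,q_*)=(p_g,q_g)$ there. The complement has probability at most $\gamma$. The variables $|p_g|^2$, $|p_*|^2$, $\Phi(p_g,q_g)$ and $\Phi(p_*,q_*)$ all have $L^2$ norm at most $Cd^4$. By \eqref{eq:Phi2}, \eqref{eq:shell} and the Cauchy--Schwarz inequality,
\[
\lim_{t\downarrow0}J(Y_t)\ge e^{-2}d^2-Cd^4\sqrt\gamma,\qquad\lim_{t\downarrow0}F_2(t)\le Cd^3+Cd^4\sqrt\gamma .
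\]
Fix $s>0$ and let $t\downarrow0$ in \eqref{eq:growth}. Using \eqref{eq:hX} and $h(Y_{t+s})\le h(Y_{2s})$ for $t\le s$, we get
\begin{equation}\label{eq:fixed}
h(Y_{2s})-h(V)-\log N+\gamma\ge\frac s2\big(e^{-2}d^2-Cd^4\sqrt\gamma\big)-\frac{Cs^2}\ep\big(d^3+d^4\sqrt\gamma\big).
\end{equation}

Now let $\eta=\exp(-d^{1/4})$ and $N=\lceil\eta L^d/v\rceil$. Average \eqref{eq:fixed} over independent centers that are uniform in $[0,L]^d$. The average of $\gamma$ is at most $(N-1)v/L^d\le\eta$, and that of $\sqrt\gamma$ is at most $\sqrt\eta$. By concavity of entropy, the average of $h(Y_{2s})$ is at most
\[
h\big(a_1+V+\sqrt{2s}Z\big)\le d\log(L+2)+\frac{\E|V+\sqrt{2s}Z|^2}{2L}.
\]
For the last inequality, compare each coordinate with the density $(L+2)^{-1}e^{-\operatorname{dist}(u,[0,L])}$.

Let $L\to\infty$, and use \eqref{eq:gap} and $\log N\ge d\log L-d^{1/4}-\log v$. Since $d^4\sqrt\eta\to0$ as $d\to\infty$, for all large $d$ we obtain
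\[
2d^{1/4}+C\ge c\,s\,d^2-C\,s^2d^3/\ep\qquad\text{for every }s>0 .
\]
The choice $s=c\ep/(2Cd)$ makes the right side equal to $c^2\ep d/(4C)$. Hence $\ep=O(d^{-3/4})$, which completes the proof of Theorem~\ref{thm:all}.

\section{Further Discussion}\label{sec:disc}

The exponent $3/4$ can be read off from \eqref{eq:Phi2}. The estimates in the proof of Lemma~\ref{lem:main}, with $\ep=0$, give $\E q^2\le8\sqrt d\,F_2$ and $\E|p|^4\le16d\,F_2$. Hence $\E|\Phi|\le Cd^{3/4}F_2$. The gain in order is the reciprocal of this factor.

Theorem~\ref{thm:all} shows that no order above two holds in all dimensions. In particular, Theorem~\ref{thm:four} cannot be extended to large $d$. The threshold $d\le4$ is not claimed to be optimal.

The constants $\ep_1$ and $\ep_2$ can in principle be extracted from the proofs, but we have not computed them, and the values would be very small. We do not determine $\alpha_d$ for any $d$. In particular, we do not decide whether $\alpha_2\ge4$, or whether $d^{3/4}(\alpha_d-2)$ converges.

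\section{Conclusion}\label{sec:conc}

In each dimension, the sign property of the entropy along the heat flow is governed by one critical real order $\alpha_d$. It exceeds four on the line and exceeds three in dimensions up to four. As the dimension grows, it decreases to Costa's order two at the rate $d^{-3/4}$.

\appendices

\section{Proofs of Lemmas~\ref{lem:diss} and~\ref{lem:jensen}}\label{app:lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:diss}]
Both $f$ and $fv$ solve the heat equation. So for $\Psi(v)=|v|^r$,
\[
(\partial_t-\tfrac12\Delta)\big(f\Psi(v)\big)=-\tfrac12f\sum_i\Psi''(v)(\partial_iv,\partial_iv).
\]
The eigenvalues of $\Psi''(v)$ lie between $r|v|^{r-2}$ and $r(r-1)|v|^{r-2}$. Let $\mathcal I$ be the integral in \eqref{eq:incr}. Integrating in space and time, we find
\[
\tfrac r2\,\mathcal I\le\E|\hat v|^r-\E|v|^r\le\tfrac{r(r-1)}2\,\mathcal I .
\]
The left inequality gives \eqref{eq:diss} as $s\to\infty$. Next, $|v+u(\hat v-v)|\ge(|\hat v|+|v|)\,|u-u_0|$ for $u\in[0,1]$, where $u_0=|v|/(|\hat v|+|v|)$. Taylor's formula with integral remainder therefore gives
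\[
\Psi(\hat v)-\Psi(v)-\nabla\Psi(v)\cdot(\hat v-v)\ge c_r(|\hat v|+|v|)^{r-2}|\hat v-v|^2 .
\]
The linear term has mean zero by \eqref{eq:mart}, and \eqref{eq:incr} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:jensen}]
The function $\psi(u)/u$ is nondecreasing and $\psi(u)/u^a$ is nonincreasing. Hence $\tilde\psi(u)=\int_0^u\psi(\sigma)\sigma^{-1}\dd\sigma$ is convex and increasing, and $\psi/a\le\tilde\psi\le\psi$. Apply Jensen's inequality to $\tilde\psi$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

By rotation invariance, homogeneity and continuity, we may take $p=(1,0,0,0)$. Then $b=A_{11}$. Let $i,j,l$ range over $\{2,3,4\}$, and put
\[
\beta=\sum_iA_{ii},\quad v_i=A_{1i},\quad x=T_{111},\quad y=\sum_iT_{1ii},\quad u_i=T_{11i},\quad w_i=\sum_jT_{ijj}.
\]
Let $A^\circ$, $T^\circ$, $T^{\circ\circ}$ be the trace-free parts of $(A_{ij})$, $(T_{1ij})$, $(T_{ijl})$. Then $\tau=(x+y,u+w)$, $Ap=(b,v)$, $a=b+\beta$, and
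\begin{align*}
|T|^2&=x^2+y^2+3|u|^2+\tfrac35|w|^2+3|T^\circ|^2+|T^{\circ\circ}|^2,\\
|A|^2&=b^2+\tfrac13\beta^2+2|v|^2+|A^\circ|^2,\\
T(A,p)&=xb+\tfrac13y\beta+2u\cdot v+T^\circ\cdot A^\circ .
\end{align*}
Substitute these in \eqref{eq:cert} and complete the squares:
\begin{align*}
\Phi={}&\tfrac14|T^{\circ\circ}|^2+\Big[\tfrac34|T^\circ|^2+\tfrac54T^\circ\cdot A^\circ+\tfrac7{10}|A^\circ|^2\Big]\\
&+\tfrac32\big|u+\tfrac12w+\tfrac74v\big|^2+\Big[\tfrac{21}{40}|w|^2+\tfrac18w\cdot v+\tfrac{293}{800}|v|^2\Big]\\
&+\big(x+\tfrac34y+2b+\tfrac9{25}\big)^2+\tfrac7{16}\big(y-\tfrac27b+\tfrac{10}{21}\beta+\tfrac4{35}\big)^2\\
&+\tfrac1{6300}\Big[783b^2-258b\beta+467\beta^2+54b+204\beta+29.52\Big].
\end{align*}
The first two brackets have negative discriminant, so they are positive definite. For the third, use
\[
258|b\beta|\le600b^2+28\beta^2,\qquad54|b|\le150b^2+5,\qquad204|\beta|\le430\beta^2+24.3 .
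\]
It is therefore at least $33b^2+9\beta^2+0.22$. The remaining squares then control $u$, $y$ and $x$, and $\Phi\ge c(|T|^2+|A|^2+1)$ follows.\hfill$\blacksquare$

\end{document}
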